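# Lower Bounds for Approval-Based Apportionment with Large Houses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In approval-based apportionment, voters approve parties and $k$ seats are divided among the parties. Brill, Gölz, Peters, Schmidt-Kraepelin, and Wilker observed that polynomial-time multiwinner rules stay polynomial in this setting if $k$ is written in unary, and that some also admit efficient implementations for binary $k$. We settle the binary case for the two classical sequential extensions of the D'Hondt method. First, deciding whether sequential PAV gives a party a seat is PSPACE-complete. It is even PSPACE-hard to tell whether a given set of parties receives no seats or 99% of them. Second, deciding whether sequential Phragmén gives a party at least a given number of seats is EXPTIME-complete, already for one fixed ballot profile. On another fixed profile, no deterministic multitape Turing machine can estimate the seat share of a certain set of parties to within five percentage points in time $O(k/\log^2 k)$. All lower bounds hold for ballots with at most five parties and for every way of breaking ties.

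## 1 Introduction

Many methods of proportional representation hand out seats one at a time. For the D'Hondt method, this description is only a convenience. One can search for a suitable divisor instead, and obtain the outcome in time polynomial in the number of *digits* of the house size $k$. This matters when the seats stand for cents of a budget or for impressions of an advertisement.

Brill et al. (2024a) study *party-approval elections*, in which a voter may approve several parties. They import rules from multiwinner voting by replacing each party with $k$ candidates. Polynomial running time survives this translation because they encode $k$ in unary. Their Remark 3.1 notes that the obvious algorithms become exponential for binary $k$. A footnote adds that better implementations may exist, and sketches one for Rule X (the method of equal shares).

We ask how far this improvement extends. The natural test cases are the sequential rules of Thiele (*SeqPAV*) and Phragmén (*seq-Phragmén*). Both coincide with D'Hondt when every voter approves one party, and both repeat a simple step on an unchanging profile. One might therefore expect that their runs can be fast-forwarded. We show that this is impossible for seq-Phragmén, and that it is possible for SeqPAV only if P = PSPACE.

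### 1.1 Related Work

The closest complexity result is due to Fitzsimmons et al. (2025). They show that SeqPAV, seq-Phragmén, and Rule X are P-hard in candidate-approval elections, where all three run in polynomial time. Intractability results for sequential rules are known when all ways of breaking ties must be examined (Janeczko and Faliszewski, 2023). Ties play no such role here. Kraiczy and Elkind (2024) prove a superpolynomial lower bound on the number of swaps made by local search for PAV. Their bound concerns one procedure, whereas ours concern all algorithms that produce a given outcome. For single-party ballots, Cheng and Eppstein (2014) evaluate the standard divisor methods with a number of arithmetic operations independent of $k$.

A second line of work lets $k$ tend to infinity. Following experiments by Mora and Oliver (2015), Janson and Öberg (2019) treat both sequential rules as dynamical systems. For seq-Phragmén with two parties that have different supporters, they show that seat numbers are linear in $k$ up to a bounded error. For SeqPAV, they prove convergence of the seat shares under mild hypotheses. Gölz and Yaghoubizade (2026) identify the limits of PAV and Rule X with Nash and majoritarian portioning, respectively. We know of no earlier hardness result for the two sequential rules with binary $k$.

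We borrow two ideas from the theory of computation. It is well known that iterated majority gates can simulate polynomial space (see, e.g., Goles et al., 2016). The encoding of stacks as numbers that are updated by clipped affine maps is due to Siegelmann and Sontag (1995). Our contribution is to realize these devices by ballots.

### 1.2 Contributions

In Section 3, we show that SeqPAV is PSPACE-complete for binary $k$, with a nearly maximal gap in the number of seats won by a set of parties. In Section 4, we show that seq-Phragmén can simulate a multitape Turing machine using a constant number of seats per step. This gives EXPTIME-completeness, as well as an unconditional and almost linear lower bound in $k$ for approximating the outcome.

Thus the unary encoding cannot be dropped from the transfer principle of Brill et al. (2024a). Moreover, the binary encoding distinguishes three rules that look alike under the unary one.

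| Rule | $k$ in unary | $k$ in binary |
|---|---|---|
| Rule X | in P | in P (sketched by Brill et al., 2024a) |
| SeqPAV | in P | PSPACE-complete (Theorem 3.1) |
| seq-Phragmén | in P | EXPTIME-complete (Theorem 4.1) |

## 2 The Model

A *profile* consists of voters $N=\{1,\dots,n\}$, parties $P$, and a nonempty ballot $A_i\subseteq P$ for each voter. An *election* is a profile together with a house size $k$. We write $N_p$ for the set of voters approving $p$, and assume that it is nonempty. A *committee* is a map $W:P\to\mathbb N$. We let $W(Q)=\sum_{p\in Q}W(p)$ for $Q\subseteq P$, and call $u_i(W)=W(A_i)$ the *utility* of voter $i$.

Both rules start from the empty committee and add $k$ seats one by one.

**Definition 2.1.** *SeqPAV* gives the next seat to a party $p$ with the highest *score* $\sum_{i\in N_p}1/(u_i(W)+1)$, where $W$ is the current committee.

**Definition 2.2.** Under *seq-Phragmén* (see Brill et al., 2024b), each voter has a *load* $y_i$, initially $0$. The next seat goes to a party $p$ with the lowest *bid* $(1+\sum_{i\in N_p}y_i)/|N_p|$. The load of every voter in $N_p$ is then set to this bid.

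For a rule $f$, we consider the following problem.

> **Seats($f$)**
>
> **Input:** An election with the ballots listed voter by voter, a party $p$, and an integer $s$. The numbers $k$ and $s$ are written in binary.
>
> **Question:** Does $f$ give at least $s$ seats to $p$?

For the upper bounds, ties are broken by a given order on the parties. The lower bounds hold however ties are broken. Turing machines are deterministic and may have several tapes.

## 3 Constructing Hard Elections via Majority Networks

SeqPAV presents two obstacles to computation. Utilities never decrease, so old information has to be erased by further seats. Also, two parties with common supporters affect each other symmetrically. We erase information by letting the voters who are behind catch up, and we direct its flow by controlling the order in which parties are served.

### 3.1 Preliminaries

A *majority network* is a matrix $(a_{ji})\in\{-1,0,1\}^{d\times d}$ with an odd number of nonzero entries in each row, together with a vector $x(0)\in\{\pm1\}^d$. It evolves by
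$$x_j(\tau+1)=\operatorname{sign}\Big(\sum_i a_{ji}\,x_i(\tau)\Big).$$
The following standard fact is proved in Appendix A.1.

**Lemma 3.1.** *Fix $L\in\mathrm{PSPACE}$ and $\varepsilon\in(0,1)$. Given a word $w$, one can compute in polynomial time a majority network, a set $J\subseteq[d]$ with $|J|\ge(1-\varepsilon)(d+1)$, and an integer $\tau_0\ge1$ in binary, such that for all $j\in J$:*

1. *if $w\notin L$, then $x_j(\tau)=-1$ for all $\tau\ge0$;*
2. *if $w\in L$, then $x_j(\tau)=+1$ for all $\tau\ge\tau_0$.*

### 3.2 Embedding Majority Networks

Fix a majority network and let $V=3200d^2$. A *gate* is a pair $g=(\ell,j)$ with *layer* $\ell\in\{0,1,2\}$ and $j\in[d]$. Whenever $a_{ji}\ne0$, there is a *wire* of sign $a_{ji}$ from $(\ell,i)$ to $(\ell+1\bmod 3,\,j)$, for each $\ell$. The number $\deg g$ of wires at $g$ is at most $2d$.

Each gate has four parties $g^+,g^-,\bar g^+,\bar g^-$. We group them in two ways: into the *write slot* $\{g^+,g^-\}$ and the *erase slot* $\{\bar g^+,\bar g^-\}$, and into the two *sides*
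$$D_g^\sigma=\{g^\sigma,\bar g^{-\sigma}\},\qquad \sigma\in\{+,-\}.$$
The sides $D_{(0,j)}^{x_j(0)}$ are called *initial*. Each slot of a gate has a *phase* $\varphi$:

| $\varphi$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| slot | write | erase | write | erase | write | erase |
| layer | 1 | 0 | 2 | 1 | 0 | 2 |

We add four *filler* parties $f_1,\dots,f_4$, each forming a slot of its own, and a *starter* party $p_0$. The voters are as follows.

- *Wire voters.* For each wire of sign $a$ from $g$ to $h$ and each $\sigma$, two voters approve $D_g^\sigma\cup D_h^{-a\sigma}$.
- *Latch voters.* For each $g$ and $\sigma$, one voter approves $D_g^\sigma$.
- *Clock voters.* For each slot of each gate $g$, there are $V-1-\deg g$ voters who approve that slot.
- *Filler voters.* There are $3V/4$ voters for each of the ballots $\{p_0,f_1,f_2\}$ and $\{p_0,f_3,f_4\}$, and $5V/8$ voters for each ballot $\{f_r\}$.

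Finally, we add $p_0$ to every wire or latch ballot that contains an initial side. We also add it to $20d\varphi$ of the clock ballots of each slot of phase $\varphi$. Apart from the filler voters, $p_0$ has at most $4d^2+d+300d^2<V/8$ supporters. The profile has $O(d^3)$ voters, each approving at most five parties.

**Lemma 3.2.** *On this profile, SeqPAV gives the first seat to $p_0$. It then proceeds in rounds $t=1,2,\dots$ of $6d+4$ seats, each giving one seat to every slot. In round $t$, each slot of a gate $(\ell,j)$ elects its party of sign $x_j(\tau)$, for some $\tau\in\{3t-3,\dots,3t\}$.*

*Proof.* The starter has at least $3V/2$ supporters, a filler has $11V/8$, and a party of gate $g$ has $V+\deg g$. So $p_0$ wins the first seat.

Let $U_g^\sigma$ be $W(D_g^\sigma)$, plus one if this side is initial. A ballot contains at most one initial side. Hence, while $W(p_0)=1$, the utility of a latch or wire voter is the sum of $U_g^\sigma$ over the sides on her ballot. We say that $g$ is *blank* if $U_g^+=U_g^-$, and that it *holds* $\sigma$ if $U_g^\sigma=U_g^{-\sigma}+1$.

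We show by induction that round $t$ starts in the following state: $W(p_0)=1$, every slot has $t-1$ seats, layer 0 holds $x(3t-3)$, and the other layers are blank. This is true for $t=1$.

*The order of the slots.* Let $\delta=\frac1t-\frac1{t+1}$. Consider a moment of round $t$ at which $p_0$ has not been elected again and no slot has been served twice. Then $t-1\le U_g^\sigma\le t+2$ for all $g$ and $\sigma$.

A party of gate $g$ is approved by one latch voter, who contributes between $\frac1{t+3}$ and $\frac1t$ to its score. It is also approved by two voters of each wire at $g$, who together contribute between $\frac2{2t+5}$ and $\frac2{2t-1}$. Each of these $1+\deg g\le3d$ contributions is within $3\delta$ of $1/t$. Adding the clock voters, a party $p$ in an unserved slot of phase $\varphi$ satisfies
$$\Big|\operatorname{score}(p)-\Big(\frac Vt-20d\varphi\,\delta\Big)\Big|\le9d\,\delta. \tag{1}$$
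A party in a served slot of a gate has score at most $V/t-(V-12d)\delta$.

An unserved filler has score at least
$$\frac{5V}{8t}+\frac{3V}{4(2t+1)}\ \ge\ \frac Vt-\frac V4\delta,$$
and a served filler has score at most $V/t-\frac58V\delta$. The starter has score less than
$$\frac{3V/2}{2t}+\frac{V/8}{t}\ =\ \frac{7V}{8t}\ \le\ \frac Vt-\frac V4\delta .$$

Since $109d\le V/4$, all parties in unserved slots have score at least $V/t-V\delta/4$, and all other parties have a lower score. So each slot is served exactly once in the round. By (1), the slots of gates are served in the order of their phases.

*Writing.* Suppose that the write slot of $h=(\ell+1,j)$ is served while $h$ is blank, layer $\ell$ holds a vector $x$, and layer $\ell+2$ is blank. The clock voters, the latch voters, and the outgoing wires contribute equally to $h^+$ and $h^-$.

All gates of layer $\ell$ have the same value of $U_g^++U_g^-$. So there is a number $u$ such that, on each incoming wire from $(\ell,i)$, the supporters of $h^\sigma$ have utility $u$ if $\sigma=a_{ji}x_i$, and $u+1$ otherwise. Thus
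$$\operatorname{score}(h^+)-\operatorname{score}(h^-)=\Big(\frac2{u+1}-\frac2{u+2}\Big)\sum_i a_{ji}x_i .$$
The party of sign $\operatorname{sign}(\sum_i a_{ji}x_i)$ is elected, and $h$ then holds this sign.

*Erasing.* Suppose that the erase slot of $g$ is served while $g$ holds $\sigma$ and every other gate is blank or holds a sign. The party $\bar g^\sigma$ lies on the side $D_g^{-\sigma}$, which is one seat behind. The latch voters therefore strictly favor $\bar g^\sigma$ over $\bar g^{-\sigma}$. Each wire weakly favors it, because the two sides of its other endpoint differ by at most one. So $\bar g^\sigma$ is elected, and $g$ becomes blank.

We apply these two observations to the phases $0,\dots,5$ in turn. The vectors $x(3t-2)$, $x(3t-1)$, $x(3t)$ are written to layers $1,2,0$, and each layer is erased directly after it has been read. This proves the claim about the signs and completes the induction. ∎

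### 3.3 SeqPAV Is PSPACE-Complete

**Theorem 3.1.** *Seats(SeqPAV) is PSPACE-complete, even for $s=1$ and ballots with at most five parties. Moreover, fix $\varepsilon\in(0,1)$. Given such an election with binary $k$ and a set $Q$ of parties, it is PSPACE-hard to distinguish whether the SeqPAV committee satisfies $W(Q)=0$ or $W(Q)\ge(1-\varepsilon)k$.*

*Proof.* To run SeqPAV, it suffices to store the current committee, which takes $O(|P|\log k)$ bits. Scores can be compared in polynomial time. So the problem is in PSPACE.

For hardness, let $L\in\mathrm{PSPACE}$. Apply Lemma 3.1 with $\varepsilon/2$ to a word $w$, and embed the resulting network. Let $Q$ consist of the parties $g^+$ and $\bar g^+$ of all gates $g=(\ell,j)$ with $j\in J$. Set $R=\lceil2\tau_0/\varepsilon\rceil$ and $k=1+(6d+4)R$.

If $w\notin L$, then $W(Q)=0$ by Lemma 3.2. If $w\in L$, then each of the $6|J|$ parties in $Q$ wins a seat in every round $t>\tau_0$. Hence each of them is represented, and
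$$\frac{W(Q)}k\ \ge\ \frac{6|J|\,(R-\tau_0)}{6(d+1)R}\ \ge\ \Big(1-\frac\varepsilon2\Big)^2\ \ge\ 1-\varepsilon .\qquad∎$$

*Remark 3.1.* The gap concerns seats rather than utilities. The pairs $\{g^+,\bar g^+\}$ and $\{g^-,\bar g^-\}$ give every voter the same utility, and the computation decides which of them SeqPAV uses.

## 4 Constructing Hard Elections via Stack Machines

SeqPAV remembers only its committee. The loads of seq-Phragmén, by contrast, may have $\Theta(k)$ digits. In this section, we use these digits as the tapes of a Turing machine.

### 4.1 Preliminaries

A *stack machine* has finitely many states and finitely many infinite binary stacks, initially filled with zeros. In each step it reads its state and the top symbols, and chooses a new state. It also applies one operation to each stack: push 0, push 1, pop, or do nothing. Each state carries an output bit, and $o_t$ denotes the bit of the state in which step $t$ begins.

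For a vector $x$, let $|x|$ be the vector of absolute values of its coordinates. An *admissible system* of dimension $m$ consists of a matrix $M\in\mathbb Q^{m\times m}$ with zero row sums and a vector $v\in\mathbb Q^m$ such that the sequence
$$x(0)=0,\qquad x(t)=v+M\,|x(t-1)| \tag{2}$$
has no zero coordinate for $t\ge1$. The system is *$\varepsilon$-small* if all entries of $M$ and $v$ lie in $[-\varepsilon,\varepsilon]$.

The next two lemmas do not involve elections. We prove them in Appendices A.2 and A.3.

**Lemma 4.1.** *For every stack machine there is an $m$ such that, for every $\varepsilon>0$, some $\varepsilon$-small admissible system of dimension $m$ satisfies $x_1(t)>0\iff o_t=1$ for all $t\ge1$.*

**Lemma 4.2.** *Let $T(j)=j$ or $T(j)=8^{j-1}$. Let $L$ be a set of positive integers that a Turing machine decides in $O(T(j))$ steps on the binary input $j$. Then there are an integer $c\ge8$ and a stack machine whose run splits into epochs $j=1,2,\dots$ of exactly $c\,T(j)$ steps, with the following property. The state always records whether the current epoch is the first, and whether the current step is the first or second of its epoch. During epoch $j+1$, it also records whether $j\in L$.*

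### 4.2 Embedding Admissible Systems

A bid is an affine function of loads, which gives us linear maps. Absolute values come from pairs of *twin* parties that share most of their supporters. Their bids will be $17\pm z$. Only the cheaper twin is elected, and its supporters take on the load $17-|z|$. The remaining parties pass these values on and keep the schedule. They must do so without any error, because the signal decays exponentially.

**Lemma 4.3.** *For every $m$ there is an $\varepsilon>0$ with the following property. For every $\varepsilon$-small admissible system of dimension $m$, there are a profile with ballots of at most four parties and a set $Q$ of $18m$ parties such that, for all $t$ and $k=104mt$, seq-Phragmén gives each party in $Q$ exactly $|\{\tau\in[t]:x_1(\tau)>0\}|$ seats.*

*Proof.* We give each ballot a positive rational *mass*, and define the bid of a party as
$$\frac{3+\text{total mass-weighted load of its supporters}}{\text{total mass of its supporters}}.$$
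Multiplying the masses by a common denominator yields an ordinary profile. Its loads and bids differ from ours by a constant factor, so it elects the same parties. We set $\varepsilon=\eta^3$ for a small rational $\eta>0$, chosen below as a function of $m$.

*Parties.* There are $41m$ *registers* $a$, $18m$ *relays* $b$, and $26m$ *timers* $e$. There are also $19m$ *gates* $g\in[19m]$, each with twins $g^+$ and $g^-$. Gate $g$ represents coordinate $j(g)$, where $j(g)=g$ for $g\le m$ and $j(g)=1$ otherwise. Let $Q=\{g^+:g>m\}$.

Choose vectors $\mu_1,\dots,\mu_m$ indexed by the registers and vectors $\nu_0,\dots,\nu_m$ indexed by the relays. Each has one entry $+1$, one entry $-1$, and zeros elsewhere, and their supports are disjoint. Let $M_{jg}=0$ for $g>m$. With sums over $j\in[m]$, define
$$
\begin{aligned}
\rho_b&=\frac{1+\eta\,\nu_0(b)}{18m},\qquad\qquad F(a,b)=\eta\sum_j\mu_j(a)\,\nu_j(b),\\
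G(b,g)&=-\eta\,\nu_{j(g)}(b)+\tfrac23\eta(1-\eta^2)\,v_{j(g)}\,\nu_0(b),\\
H(g,a)&=-\frac{13}{41\cdot38\,\eta^2}\sum_j\mu_j(a)\,M_{jg}.
\end{aligned}
$$
All values of $F,G,H$ lie in $[-\eta,\eta]$. We have $\sum_b\rho_b=1$ and
$$\sum_aF=\sum_bF=\sum_bG=\sum_aH=\sum_gH=0, \tag{3}$$
where the last identity uses the zero row sums of $M$.

*Ballots.* Let $\theta=1/(41\cdot19\,m)$. For all $a,b,e,g$ and $\sigma\in\{+,-\}$, the masses are as follows.

| Ballot | Mass |
|---|---|
| $\{a,e\}$ | $3/(41\cdot13\,m)$ |
| $\{a,b,g^+,g^-\}$ | $4\theta\rho_b+F(a,b)/(19m)+\rho_bH(g,a)$ |
| $\{a,b,g^\sigma\}$ | $\theta\rho_b+\sigma\,G(b,g)/(41m)$ |
| $\{a,g^+,g^-\}$ | $\theta$ |

Write $\operatorname{mass}(p,p')$ for the mass of the voters approving both $p$ and $p'$. By (3),
$$
\begin{aligned}
\operatorname{mass}(a,b)&=\tfrac6{41}\rho_b+F(a,b),\\
\operatorname{mass}(b,g^\sigma)&=\tfrac5{19}\rho_b+\sigma\,G(b,g),\\
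\operatorname{mass}(g^\sigma,a)&=6\theta+H(g,a).
\end{aligned}\tag{4}
$$
The supporters of a relay $b$, a timer, a twin, and a register have total mass $(1+\eta\nu_0(b))/3$, $3/13$, $6/19$, and $13/41$, respectively.

*The intended run.* A *round* has four stages, which elect (i) all relays, (ii) all timers, (iii) the cheaper twin of each gate, and (iv) all registers. This uses $104m$ seats. The parties elected in one stage have disjoint sets of supporters, so their order is irrelevant. We first compute the loads along this schedule, and then check that seq-Phragmén follows it.

In round $t$, we subtract $24(t-1)$ from all loads and bids. We claim that the round starts with every supporter of register $a$ having load
$$\alpha_a=\sum_jw_j\,\mu_j(a),\qquad\text{where }w=M|x(t-1)|. \tag{5}$$
Every voter approves exactly one register, so this specifies all loads. The claim holds for $t=1$. Assume it for round $t$, and note that $\sum_a\alpha_a=0$.

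(i) By (4), relay $b$ is elected with bid
$$\beta_b=\frac9{1+\eta\nu_0(b)}+6\eta\sum_jw_j\,\nu_j(b).$$
Hence $\sum_b\nu_j(b)\beta_b=12\eta w_j$ for $j\ge1$, and $\sum_b\nu_0(b)\beta_b=-18\eta/(1-\eta^2)$. Write $\xi_g=x_{j(g)}(t)=v_{j(g)}+w_{j(g)}$. We obtain
$$\sum_b\rho_b\beta_b=9,\qquad\sum_bG(b,g)\beta_b=-12\eta^2\xi_g. \tag{6}$$

(ii) The supporters of a timer are spread evenly over the registers, so their total load is $0$. Every timer is elected with bid $13$.

(iii) The supporters of $g^\sigma$ who approve no relay likewise have total load $0$. By (4) and (6), the bid of $g^\sigma$ is
$$\tfrac{19}6\Big(3+\tfrac{45}{19}-12\eta^2\sigma\xi_g\Big)=17-38\eta^2\sigma\xi_g .$$
So the twin of sign $\sigma_g=\operatorname{sign}\xi_g$ is elected, with bid $\gamma_g=17-38\eta^2|\xi_g|$.

(iv) Fix a register $a$. Its supporters who approve a timer have total load $\frac6{41}\cdot13$. For each gate $g$, those who approve the elected twin have total load $(6\theta+H(g,a))\gamma_g$. Those who approve only the other twin still have the loads of their relays. By (6), these sum to
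$$\sum_b\Big(\theta\rho_b-\frac{\sigma_gG(b,g)}{41m}\Big)\beta_b=\theta\big(9+228\eta^2|\xi_g|\big).$$
Since $6\theta\gamma_g=\theta(102-228\eta^2|\xi_g|)$, gate $g$ contributes $111\theta+H(g,a)\gamma_g$ in total. Using $\sum_gH(g,a)=0$, register $a$ is elected with bid
$$\frac{41}{13}\Big(3+\frac{78}{41}+\frac{111}{41}+\sum_gH(g,a)\gamma_g\Big)=24+\sum_j\big(M|x(t)|\big)_j\,\mu_j(a).$$
This is (5) for round $t+1$.

*The rule follows the schedule.* Suppose that $\eta\le1/20$ and $m\varepsilon\le1/2$. By induction on (2), we have $\|x(t)\|_\infty\le2\varepsilon$ and $\|w\|_\infty\le\varepsilon$ in every round. Hence $\alpha_a,\beta_b,\gamma_g$ are always within $10\eta$ of their *nominal* values $0,9,17$.

The next table lists the bids at the start of each stage for nominal loads and unperturbed masses, that is, for $\rho_b=1/(18m)$ and $F=G=H=0$. The entries do not depend on which twins are elected.

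| | stage (i) | stage (ii) | stage (iii) | stage (iv) |
|---|---|---|---|---|
| relay | **9** | 18 | 18 | 74/3 |
| timer | 13 | **13** | 26 | 26 |
| twin | 19/2 | 17 | **17** | 53/2 if elected, 151/6 if not |
| register | 123/13 | 177/13 | 255/13 | **24** |

In each column, the bold entry is smaller than all others by at least $6/13$. Bids are continuous in the masses and loads. As $\eta\to0$, the masses tend to their positive unperturbed values and the loads tend to their nominal values, uniformly in $M$, $v$, and $t$. We can therefore fix $\eta$, depending only on $m$, such that all masses are positive and all bids at the start of a stage are within $1/10$ of the table.

During a stage, loads only increase, so no bid decreases. A party of the kind scheduled for this stage keeps its bid until it or its twin is elected. At that point its bid rises by more than $7$. Thus, until the stage is complete, every lowest bidder is one of the parties still due in that stage. So seq-Phragmén follows the schedule under any tie-breaking. By (iii), a party in $Q$ is elected in round $t$ if and only if $x_1(t)>0$. ∎

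### 4.3 Seq-Phragmén Is EXPTIME-Complete

Lemmas 4.1 and 4.3 turn any stack machine into a profile on which
$$W(p)=o_1+\dots+o_t\qquad\text{for all }p\in Q\text{ when }k=104mt. \tag{7}$$
It remains to choose the machine.

**Theorem 4.1.** *Seats(seq-Phragmén) is EXPTIME-complete, and hence not in P. Hardness holds for one fixed profile with ballots of at most four parties and one fixed party, so that only $k$ and $s$ vary.*

*Proof.* After $i$ seats, all loads are at most $i$ and have a common denominator of at most $n^i$. So the rule can be run in time polynomial in $n$, $|P|$, and $k$, and the problem is in EXPTIME.

By padding, some EXPTIME-complete language of binary words $w$ can be decided in time $O(2^{|w|})$. Reading $1w$ as a binary number gives an EXPTIME-complete set $L$ of integers for which $j\in L$ can be decided in $O(j)$ steps. Let $\chi_j\in\{0,1\}$ indicate whether $j\in L$.

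Take the machine of Lemma 4.2 with $T(j)=j$. Let it output $\chi_j$ in the first step of epoch $j+1$, output $1-\chi_j$ in the second step, and output $0$ at all other times. For $t_j=c\,j(j+1)/2+1$, we get
$$o_1+\dots+o_{t_j}=j-1+\chi_j.$$
Fix the corresponding profile and a party $p\in Q$. By (7), we have $j\in L$ if and only if $p$ wins at least $j$ of $k=104m\,t_j$ seats. The number $k$ can be computed from $j$ in polynomial time. ∎

With longer epochs, we obtain a quantitative bound that also applies to approximation.

**Theorem 4.2.** *There are a fixed profile with ballots of at most four parties and a set $Q$ of parties with the following property. No deterministic multitape Turing machine that runs in time $O(k/\log^2k)$ on the binary input $k$ outputs, for every $k$, a number within $k/20$ of the number of seats that seq-Phragmén gives to $Q$.*

*Proof.* There is a set $L$ of integers that is decidable in time $O(8^j)$ but not in time $O(8^j/j^2)$. This is the usual time hierarchy argument. By Hennie and Stearns (1966), a universal machine can simulate $S$ steps of any multitape machine in $O(S\log S)$ steps, with a constant depending on the simulated machine. Interpret $j$ as the code of a machine, giving each machine infinitely many codes. Run the simulation of this machine on input $j$ for $8^j$ steps, and accept if and only if it has rejected. A machine with running time $O(8^j/j^2)$ is simulated in $O(8^j/j)$ steps, so it errs on all its sufficiently large codes.

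Take the machine of Lemma 4.2 for $L$ and $T(j)=8^{j-1}$. Let it output $1$ throughout epoch $j+1$ if $j\in L$, and $0$ at all other times. Let $t=c\,(1+8+\dots+8^j)$ be the last step of epoch $j+1$, and let $k=104mt$. This epoch contains more than $7/8$ of the first $t$ steps. By (7),
$$\frac{W(Q)}k\ge\frac{18}{104}\cdot\frac78>0.15\quad\text{if }j\in L,\qquad\frac{W(Q)}k\le\frac{18}{104}\cdot\frac18<0.03\quad\text{if }j\notin L .$$
An estimate with error at most $k/20$ separates these cases. The number $k=\Theta(8^j)$ can be computed in time polynomial in $j$. So a machine as in the statement would decide $L$ in time $O(8^j/j^2)$, a contradiction. ∎

*Remark 4.1.* On a fixed profile, direct evaluation takes $O(k)$ additions, comparisons, and multiplications by constants, on integers of $O(k)$ bits. The best exponent of $k$ that works for all fixed profiles therefore lies between $1$ and $2$.

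## 5 Discussion

Brill et al. (2024a) regard a running time linear in $k$ as acceptable for most purposes, and our results pose no obstacle to electing a parliament. They do show that the fast evaluation of D'Hondt does not carry over to its two classical sequential extensions, unless P = PSPACE in the case of SeqPAV. When $k$ is very large, this is an argument for a rule such as majoritarian portioning followed by D'Hondt, which is also committee monotonic and runs in time polynomial in $n$, $|P|$, and $\log k$.

Our constructions rely on exact relations between vote counts, so they say nothing about randomly perturbed profiles. We have not tried to minimize the number of parties in Theorem 4.1, and we do not know whether SeqPAV remains hard for a constant number of parties. We also leave open the complexity of the Eneström–Phragmén rule and of the maximin support method for binary $k$.

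## References

- M. Brill, P. Gölz, D. Peters, U. Schmidt-Kraepelin, and K. Wilker. Approval-based apportionment. *Mathematical Programming*, 203, 2024a. arXiv:1911.08365, whose numbering we follow.
- M. Brill, R. Freeman, S. Janson, and M. Lackner. Phragmén's voting methods and justified representation. *Mathematical Programming*, 203, 2024b.
- Z. Cheng and D. Eppstein. Linear-time algorithms for proportional apportionment. In *Proceedings of ISAAC*, 2014.
- Z. Fitzsimmons, Z. R. Hassan, and E. Hemaspaandra. On the parallelizability of approval-based committee rules. arXiv:2501.15006, 2025.
- E. Goles, P. Montealegre, V. Salo, and I. Törmä. PSPACE-completeness of majority automata networks. *Theoretical Computer Science*, 609, 2016.
- P. Gölz and H. Yaghoubizade. Approval-based apportionment: Like portioning, approximately like committee voting. arXiv:2608.27605, 2026.
- F. C. Hennie and R. E. Stearns. Two-tape simulation of multitape Turing machines. *Journal of the ACM*, 13(4), 1966.
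- Ł. Janeczko and P. Faliszewski. Ties in multiwinner approval voting. In *Proceedings of IJCAI*, 2023.
- S. Janson and A. Öberg. A piecewise contractive dynamical system and Phragmén's election method. *Bulletin de la Société Mathématique de France*, 147(3), 2019. Longer version, including Thiele's method: arXiv:1709.06398.
- S. Kraiczy and E. Elkind. A lower bound for local search proportional approval voting. In *Proceedings of ESA*, 2024.
- X. Mora and M. Oliver. Eleccions mitjançant el vot d'aprovació. El mètode de Phragmén i algunes variants. *Butlletí de la Societat Catalana de Matemàtiques*, 30(1), 2015.
- H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50(1), 1995.

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

Take a polynomial-space machine for $L$ whose halting configurations are their own successors. Encode its configurations $C_0,C_1,\dots$ on input $w$ by bit strings of a common polynomial length. Include a flag that is true exactly in accepting configurations.

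The successor map is computed by a polynomial-size circuit of AND, OR, NOT, and identity gates. Arrange it in levels $0,\dots,D$, each reading only the previous one, and identify the output level $D$ with the input level $0$. Introduce a coordinate for each gate, with $+1$ meaning true, and one more coordinate that starts at $+1$ and copies itself. With its help, AND and OR of two distinct coordinates become $\operatorname{sign}(x+x'-1)$ and $\operatorname{sign}(x+x'+1)$. Every row thus has one or three nonzero entries.

Initialize levels $0,\dots,D-1$ with the values that the circuit takes on $C_0$. By induction, at time $\tau$ level $i$ carries the values that it takes on $C_{\lceil(\tau-i)/D\rceil}$. In particular, level $0$ carries $C_{\lceil\tau/D\rceil}$.

Finally, add a set $J$ of coordinates that start at $-1$ and copy the flag in level $0$. Polynomially many suffice to ensure $|J|\ge(1-\varepsilon)(d+1)$. If $S$ is an exponential bound on the running time of the machine, then $\tau_0=DS+1$ has the required property. ∎

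### A.2 Proof of Lemma 4.1

We adapt the encoding of Siegelmann and Sontag (1995) so that no zero coordinates occur. The *code* of a stack $w_1w_2\dots$ is $\sum_i(2w_i+1)5^{-i}$. It lies in $[\frac14,\frac7{20}]$ if $w_1=0$, and in $[\frac{13}{20},\frac34]$ if $w_1=1$. We describe a configuration by the indicators $e_q$ of the states, the top symbols $h_i$, and the codes $s_i$.

A *situation* $\omega=(q,\omega_1,\omega_2,\dots)$ consists of a state and a top symbol for each stack. The affine function
$$E_\omega=1-e_q+\sum_{i:\,\omega_i=1}(1-h_i)+\sum_{i:\,\omega_i=0}h_i$$
is $0$ for the actual situation and at least $1$ for all others. Let $S_{\omega,i}$ be the code of stack $i$ after the operation that $\omega$ prescribes. It is one of the affine functions $(s_i+1)/5$, $(s_i+3)/5$, $5s_i-2h_i-1$, and $s_i$, and it is always a valid code.

Let $\operatorname{clip}(y)=\min\{\max\{y,0\},1\}$, and consider the affine functions
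$$2-4E_\omega,\qquad S_{\omega,i}-4E_\omega,\qquad10S_{\omega,i}-\tfrac92-4E_\omega .$$
If $\omega$ is not the actual situation, all three are negative. If it is, their clipped values are $1$, the new code, and the new top symbol, respectively. None of the three functions ever takes the value $0$ or $1$. Summing over the appropriate situations shows that the next configuration is a linear function of the clipped values.

Let $y(t)$ list the values of all these functions at the start of step $t$, preceded by $3o_t-1$, which is also affine in the configuration. Then $y(t+1)$ is an affine function of $\operatorname{clip}(y(t))$ with rational coefficients. Since $\operatorname{clip}(y)=(|y|-|y-1|+1)/2$, the vector $z(t)=(y(t),\,y(t)-\mathbf 1,\,1)$ satisfies
$$z(t+1)=B\,|z(t)|$$
for a rational matrix $B$. It is rational, it has no zero coordinate, and $z_1(t)>0$ if and only if $o_t=1$.

Let $m=\dim z+2$. Choose column vectors $r,r'$ with $r+r'=-B\mathbf 1$ and $r+2r'=-z(1)$. For rational $\lambda>0$, set
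$$M=\lambda\begin{pmatrix}B&r&r'\\0&0&0\\0&0&0\end{pmatrix},\qquad v=\begin{pmatrix}\lambda^2z(1)\\\lambda\\2\lambda\end{pmatrix}.$$
The rows of $M$ sum to zero. By induction, (2) gives $x(t)=(\lambda^{t+1}z(t),\,\lambda,\,2\lambda)$ for all $t\ge1$. So the system is admissible and has the required signs. It is $\varepsilon$-small once $\lambda$ is small enough. ∎

### A.3 Proof of Lemma 4.2

A stack machine can simulate a multitape Turing machine step for step. It keeps the scanned symbols in its state and the two halves of each tape on stacks. It uses one binary stack for each bit of a tape symbol, with blanks encoded by zeros.

We run a *clock* and a *worker* in parallel on separate stacks. The clock operates in *ticks* of $c$ steps, which it counts in its state. It has two unary counters. At the start of epoch $j$, the first holds $T(j)-1$ and the second holds $0$. In each tick, the clock decrements the first counter. If that counter is already $0$, the epoch ends with this tick and the counters swap roles. So epoch $j$ has $T(j)$ ticks.

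If $T(j)=j$, the clock adds one to the second counter in every tick. If $T(j)=8^{j-1}$, it adds eight in every tick but the last, and seven in the last. In both cases, the second counter ends the epoch at $T(j+1)-1$.

The worker stores $j$ in binary. During epoch $j$, it decides whether $j\in L$, clears the tape cells it has used, increments $j$, and waits. This takes $O(T(j))$ steps, so it fits into the epoch if $c$ is large enough. The answer is kept in the state throughout the next epoch. The other information required by the lemma takes finitely many values and is updated in the state as well. ∎
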